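# Local Minima and Barriers of Relaxed Non-Separable Singular Value Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-convex singular value penalties are often replaced by their quadratic envelopes. This is known to create no local minima, and it is expected to remove some. We determine exactly which ones are removed, for a family that contains weighted nuclear norms, soft rank penalties and hard rank constraints. For weighted nuclear norms and hard rank constraints the answer is none. No barrier between two local minima is lowered either, and no other relaxation that is exact for denoising does better. In contrast, the same relaxation applied to vectors can remove all but one of $n!$ local minima.

For the whole family, the envelope has the same local minima and barriers as a closed form penalty that relaxes each term on its own. The results only require the measurement operator to be contractive on matrices of rank at most two. Neither this rank nor the constant can be improved.

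## 1. Introduction

Many low rank problems in computer vision take the form

$$f(X)=h(\sigma(X))+\|\mathcal AX-d\|^2,\qquad X\in\mathbb R^{m\times n},\tag{1}$$

where $m\ge n\ge2$, $\mathcal A$ is linear and $h$ penalizes the singular values. Since $h$ is typically non-convex and may be discontinuous, Valtonen Örnhag, Iglesias and Olsson [14] instead minimize

$$f_r(X)=r_h(\sigma(X))+\|\mathcal AX-d\|^2,\qquad r_h=(h+\|\cdot\|^2)^{**}-\|\cdot\|^2,\tag{2}$$

through a bilinear parameterization. Among the main advantages of this approach they list a smaller number of local minima than for the unrelaxed weighted nuclear norm of [6].

The basis for this is an inclusion: if $\|\mathcal A\|<1$, every local minimizer of (2) is one of (1) [1]. The inclusion does not say whether anything is removed. Nor does it say whether the remaining minima become easier to leave. In this paper we answer both questions.

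### 1.1. Framework and Contributions

We use the penalties of [14, 15]. Fix $1\le k\le n$ and non-negative, non-decreasing sequences $(a_i)_{i=1}^k$ and $(b_i)_{i=1}^k$. Let

$$h(\sigma(X))=\sum_{i=1}^{\operatorname{rank}(X)}\big(2a_i\sigma_i(X)+b_i\big)\tag{3}$$

if $\operatorname{rank}(X)\le k$, and $h=\infty$ otherwise. The factor 2 is a normalization. The case $b\equiv0$ gives weighted nuclear norms, hard rank constraints and their combinations.

Evaluating $r_h$ requires an inner optimization that couples the singular values. We compare it with the *termwise relaxation*

$$\bar h(\sigma(X))=\sum_{i=1}^k\Big(2a_i\sigma_i(X)+b_i-\big[\sqrt{b_i}-\sigma_i(X)\big]_+^2\Big),\tag{4}$$

again set to $\infty$ above rank $k$, and we write $\bar f$ for the corresponding objective. Then $f_r\le\bar f\le f$ (Lemma 1), and $\bar f=f$ when $b\equiv0$. Our only assumption on the data term is

$$\|\mathcal A\|_{(2)}:=\max\{\|\mathcal AE\| : \|E\|_F=1,\ \operatorname{rank}(E)\le2\}<1.\tag{5}$$

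Under (5) we prove the following.

i) The objectives $f_r$ and $\bar f$ have the same local minimizers (Theorem 1). A local minimizer of $f$ survives relaxation exactly when it passes two explicit tests, both automatic when $b\equiv0$ (Theorem 2).

ii) At every level, the sublevel sets of $f_r$ and $\bar f$ have the same path components (Theorem 3). All barriers between local minimizers are therefore equal.

iii) When $b\equiv0$, no relaxation that is exact for denoising removes a local minimum or lowers a barrier. Neither does the bilinear parameterization (Corollary 1).

### 1.2. Related Work

The inclusion of local minimizers, and the equality of global ones, were proved for $\|\mathcal A\|<1$ by Carlsson [1]; see also [3]. For the family (3), it is remarked in [15] that the reverse inclusion fails. We show that it can fail only when $b\not\equiv0$.

Condition (5) is much weaker than $\|\mathcal A\|<1$. Suppose that $\mathcal A$ takes $N$ measurements and has restricted isometry constant $\delta$ on matrices of rank at most two. The trace of $\mathcal A^*\mathcal A$ shows that $\|\mathcal A\|^2\ge(1-\delta)mn/N$, whereas $\|\mathcal A\|_{(2)}^2\le1+\delta$.

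For vectors, exactness under conditions on single columns or pairs of columns appears in [13, 2]. The tests in Theorem 2 are matrix counterparts of the threshold conditions in [13]. Uniqueness of low rank stationary points under restricted isometry assumptions is studied in [11, 3].

The closest result in the reverse direction is due to Ha, Liu and Barber [4]. They show that second order stationary points of a factorized rank constrained problem are fixed points of projected gradient descent. For the hard rank constraint this yields stationarity of $f_r$, and our test (12) is of the same kind as theirs. We obtain local minimality, treat the whole family (3), and control paths. Sharp landscape results for the factorized nuclear norm are given in [12, 10], but there the penalty is convex and the envelope changes nothing. We know of no earlier comparison of the barriers of (1) and (2).

We borrow two further ideas. Lemma 1 is an instance of the majorization description of symmetric convex envelopes due to Kim, Richard and Tawarmalani [7]. Repeated splitting along low rank directions is modelled on lamination in the calculus of variations [8].

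## 2. Overview of the Approach

### 2.1. A Difference of Two Terms

Let $\mathcal K$ be the cone of non-negative, non-increasing vectors in $\mathbb R^n$, and let $\mathcal K_k$ consist of those with at most $k$ non-zero entries. Functions on $\mathcal K$ are extended to $\mathbb R^n$ by sign and permutation invariance. Put

$$g=r_h+\|\cdot\|^2,\qquad \Psi=\bar h+\|\cdot\|^2,\qquad q(X)=\|X\|_F^2-\|\mathcal AX-d\|^2,$$

so that

$$f_r(X)=g(\sigma(X))-q(X),\qquad \bar f(X)=\Psi(\sigma(X))-q(X).\tag{6}$$

By (5), $q$ is strictly convex along every line whose direction has rank one or two. On $\mathcal K_k$ we have $\Psi(x)=\sum_{i\le k}\psi_i(x_i)$, where

$$\psi_i(0)=0,\qquad \psi_i'(t)=2a_i+2\max\{t,\sqrt{b_i}\}.\tag{7}$$

Thus $\Psi$ is already convex on $\mathcal K_k$. The only non-convexity left for $r_h$ to repair comes from reordering the singular values.

### 2.2. Chords and Disks

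Two entries of a vector can only change order by becoming equal. Two singular directions can instead be exchanged by a rotation, at no cost in the penalty.

To describe this, let $X=U\operatorname{diag}(w)V^T$, where $U$ and $V$ have $n$ orthonormal columns and $w\ge0$ need not be sorted. For $i<j$ put

$$\mu=\tfrac{w_i+w_j}2,\qquad \delta=\tfrac{w_i-w_j}2,\qquad D=u_iv_i^T-u_jv_j^T,\qquad S=u_iv_j^T+u_jv_i^T,$$

and consider

$$X[\alpha]=X+(\alpha_1-\delta)D+\alpha_2S,\qquad \alpha\in\mathbb R^2,\ |\alpha|\le\mu.\tag{8}$$

The affected $2\times2$ block is symmetric with eigenvalues $\mu\pm|\alpha|$. Hence the singular values of $X[\alpha]$ are the entries of $w$, with $w_i,w_j$ replaced by $\mu\pm|\alpha|$. All directions in this disk have rank at most two, so $q$ is strictly convex on it.

A vector problem only sees the chord $\alpha_2=0$, whose two ends are separated. The boundary of a disk is connected, so a path across the disk can be pushed out to the boundary. Repeating this for suitable pairs $(i,j)$ removes every shortcut that the relaxation offers.

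## 3. Main Theoretical Results

We assume (5) throughout this section. Local minimizers are required to have finite value.

**Theorem 1.** *The objectives $f_r$ and $\bar f$ have the same local minimizers, and they agree at these points.*

For $\operatorname{rank}(X)<n$ let

$$\omega(X)=\max\{u^T\mathcal A^*(d-\mathcal AX)v : X^Tu=0,\ Xv=0,\ \|u\|=\|v\|=1\}.$$

**Theorem 2.** *A matrix $X$ of rank $l$ is a local minimizer of $f_r$ if and only if it is a local minimizer of $f$ and*

*(a) $\sigma_l(X)>\sqrt{b_l}$, in case $l\ge1$;*

*(b) $\omega(X)<a_{l+1}+\sqrt{b_{l+1}}$, in case $l<k$ and $b_{l+1}>0$.*

*At such points $f_r=f$. Moreover, $f_r$ and $f$ have the same infimum and the same global minimizers.*

The *barrier* of an objective between two points is the infimum, over continuous paths joining them, of its supremum along the path.

**Theorem 3.** *Let $c\in\mathbb R$. Every path in $\{f_r<c\}$ with endpoints in $\{\bar f<c\}$ is homotopic in $\{f_r<c\}$, with fixed endpoints, to a path in $\{\bar f<c\}$. The inclusion $\{\bar f<c\}\subset\{f_r<c\}$ is bijective on path components and surjective on fundamental groups. In particular, $f_r$ and $\bar f$ have the same barrier between any two local minimizers.*

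Call a function $\mathcal R\le h\circ\sigma$ *exact for denoising* if, for every $M$, the functions $\mathcal R(X)+\|X-M\|_F^2$ and $h(\sigma(X))+\|X-M\|_F^2$ have the same infimum. No continuity or invariance is required of $\mathcal R$.

The bilinear objective of [14] is $r_h(\gamma(B,C))+\|\mathcal A(BC^T)-d\|^2$, where $B$ and $C$ have columns $B_i$, $C_i$ and $\gamma_i=(\|B_i\|^2+\|C_i\|^2)/2$.

**Corollary 1.** *If $b\equiv0$, the following hold.*

1. *The objectives $f$ and $f_r$ have the same local minimizers and the same barriers between them.*
2. *These local minimizers and barriers persist when the penalty is replaced by any $\mathcal R$ that is exact for denoising.*
3. *If $U\Sigma V^T$ is an SVD of a local minimizer of $f$, then $(U\sqrt\Sigma,V\sqrt\Sigma)$ locally minimizes the bilinear objective. The barriers between such points are at least those of $f$.*

*If $b\not\equiv0$, there is a data term with $\|\mathcal A\|<1$ for which the relaxation removes a local minimizer.*

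### 3.1. Theoretical Background

For $y\in\mathcal K$ let $\Pi(y)$ be the convex hull of the permutations of $y$. By Rado's theorem [9], $w\in\Pi(y)$ exactly when $w$ is majorized by $y$, written $w\prec y$. This means

$$\sum_{i\in I}w_i\le y_1+\dots+y_{|I|}\quad\text{for all }I\subset\{1,\dots,n\},\tag{9}$$

with equality for the full index set. The vertices of $\Pi(y)$ are the permutations of $y$, and every edge is parallel to some $e_i-e_j$.

The *chord* of a pair $i<j$ at $w\in\Pi(y)$ is $\Pi(y)\cap(w+\mathbb R(e_i-e_j))$. It is symmetric under exchange of the two entries. We call the pair *free* if the chord extends on both sides of $w$. Since $w$ lies in the relative interior of the smallest face containing it, we have:

* If $w$ is not a vertex, some pair is free.
* Moving to either end of a free chord lowers the dimension of the smallest face.

We also recall from [15] that, for $x\in\mathcal K$,

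$$r_h(x)=\sup_{z\in\mathcal K}\big(\Lambda(z)-\|x-z\|^2\big),\qquad \Lambda(z)=\|z\|^2-\sum_{i\le k}\big[[z_i-a_i]_+^2-b_i\big]_+.\tag{10}$$

Here $\Lambda(\sigma(M))=\min_X h(\sigma(X))+\|X-M\|_F^2$. By symmetry the supremum may be taken over all $z\ge0$, and $\Lambda$ is non-decreasing in each entry there. Replacing $z$ by $z+x'-x$ shows that $r_h(x)\le r_h(x')$ when $0\le x\le x'$.

**Lemma 1.** *The function $g$ is finite and continuous, and for $x\in\mathcal K$*

$$g(x)=\min\{\Psi(y) : y\in\mathcal K_k,\ x\prec y\}.\tag{11}$$

*Proof.* From (7) we get $\sup_{t\ge0}(2tz_i-\psi_i(t))=[[z_i-a_i]_+^2-b_i]_+$. Hence (10) gives $g\le\Psi$ on $\mathcal K_k$. Since $g$ is convex and symmetric, $x\prec y$ implies $g(x)\le g(y)\le\Psi(y)$.

Conversely, for $x\in\mathbb R^n$ let $\hat g(x)$ be the minimum of $\Psi(y)$ over those $y\in\mathcal K_k$ for which, for each $j$, the sum $y_1+\dots+y_j$ is at least the sum of the $j$ largest $|x_i|$. The vector $\|x\|_1e_1$ is feasible, $\Psi$ is coercive, and the constraints are jointly convex in $(x,y)$. So $\hat g$ is a finite convex minorant of $h+\|\cdot\|^2$, which gives $\hat g\le g$.

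Now let $x\in\mathcal K$, take a minimizing $y$, and cap its partial sums at $\|x\|_1$. The resulting $y'\in\mathcal K_k$ satisfies $y'\le y$ and $x\prec y'$. Thus $\Psi(y')\le\hat g(x)\le g(x)$, which proves (11). Being finite and convex, $g$ is continuous. □

**Lemma 2.** *If $f_r(X)<\bar f(X)$, there is a path from $X$ to a matrix $Y$ with $\bar f(Y)<f_r(X)$, along which $f_r<f_r(X)$ except at the start.*

*Proof.* Fix an SVD of $X$, and let $y$ attain (11) for $x=\sigma(X)$. Then $y\ne x$, so $x$ is not a vertex of $\Pi(y)$. For $w\in\Pi(y)$ consider $\Psi(y)-q(U\operatorname{diag}(w)V^T)$. This function bounds $f_r$ from above, equals $f_r(X)$ at $x$, and equals $\bar f$ at the vertices.

It is strictly concave on a free chord, so it decreases strictly towards one of the two ends. At most $n-1$ such moves lead to a vertex. □

### 3.2. Proof of Theorem 1

The matrix $Y$ in Lemma 2 may be far from $X$. The next lemma uses rotations to keep it close.

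**Lemma 3.** *Let $X$ locally maximize $q$ among matrices with singular values $x=\sigma(X)$. Suppose that $X_\nu\to X$ and $y_\nu\to x$, where $y_\nu\in\mathcal K$ and $\sigma(X_\nu)\prec y_\nu$. Then, along a subsequence, there are $Y_\nu\to X$ with $\sigma(Y_\nu)=y_\nu$ and $q(Y_\nu)\ge q(X_\nu)$. The inequality is strict when $y_\nu\ne\sigma(X_\nu)$.*

*Proof.* We may assume that the singular vector matrices $U_\nu,V_\nu$ of $X_\nu$ converge to $U,V$. Then $X=U\operatorname{diag}(x)V^T$.

For a pair with $x_i>x_j$, use the notation of (8) at $X$ and put $E_\theta=\delta((\cos\theta-1)D+\sin\theta\,S)$. The matrix $X+E_\theta$ has singular values $x$. For small $\theta\ne0$, strict convexity therefore gives

$$0\ge q(X+E_{\pm\theta})-q(X)>\langle\nabla q(X),E_{\pm\theta}\rangle.$$

Adding the inequalities for the two signs, we obtain

$$\langle\nabla q(X),u_iv_i^T-u_jv_j^T\rangle>0\qquad\text{whenever }x_i>x_j.\tag{12}$$

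Write $q_\nu(w)=q(U_\nu\operatorname{diag}(w)V_\nu^T)$. Suppose that $w_\nu\in\Pi(y_\nu)$ are non-vertices with $w_\nu\to x$. Along a subsequence the same pair $i<j$ is free. Its chord has ends $w_\nu+t_\nu^\pm(e_i-e_j)$, with $t_\nu^-<0<t_\nu^+$. Both ends have norm at most $\|y_\nu\|$, so

$$2t_\nu^\pm(w_{\nu,i}-w_{\nu,j})+2(t_\nu^\pm)^2\le\|y_\nu\|^2-\|w_\nu\|^2\to0.$$

If $x_i=x_j$, both $t_\nu^\pm$ tend to zero. By strict convexity, one of the two ends has strictly larger $q_\nu$.

If $x_i>x_j$, then $t_\nu^+\to0$. By (12), the derivative of $q_\nu$ at $w_\nu$ in the direction $e_i-e_j$ is eventually positive. By convexity, the end given by $t_\nu^+$ has strictly larger $q_\nu$.

In both cases we obtain a new sequence tending to $x$, on faces of lower dimension and with larger $q_\nu$. Start from $w_\nu=\sigma(X_\nu)$, and at each stage pass to a subsequence in which all or none of the terms are vertices. After at most $n-1$ steps all terms are vertices, and we take $Y_\nu=U_\nu\operatorname{diag}(w_\nu)V_\nu^T$. □

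**Lemma 4.** *Let $X$ locally minimize $\bar f$ among matrices with the same nuclear norm. Then $x=\sigma(X)$ is the unique minimizer in (11). In particular, $f_r(X)=\bar f(X)$.*

*Proof.* The matrix $X$ satisfies the hypothesis of Lemma 3. Suppose that $y\ne x$ is feasible in (11) and $\Psi(y)\le\Psi(x)$. The vectors $y_\nu=x+(y-x)/\nu$ are also feasible, and convexity on $\mathcal K_k$ gives $\Psi(y_\nu)\le\Psi(x)$.

Lemma 3 with $X_\nu=X$ yields $Y_\nu\to X$ with $\|Y_\nu\|_*=\|X\|_*$ and $\bar f(Y_\nu)<\bar f(X)$. This is a contradiction. □

*Proof of Theorem 1.* If $X$ locally minimizes $f_r$, Lemma 2 shows that $f_r(X)=\bar f(X)$. Since $\bar f\ge f_r$, it also locally minimizes $\bar f$.

Conversely, let $X$ locally minimize $\bar f$. Lemma 4 gives $f_r(X)=\bar f(X)$. Suppose that $X_\nu\to X$ and $f_r(X_\nu)<f_r(X)$, and let $y_\nu$ attain (11) for $\sigma(X_\nu)$. These vectors are bounded. By continuity of $g$, each of their limit points attains (11) for $\sigma(X)$, so Lemma 4 gives $y_\nu\to\sigma(X)$. Lemma 3 now provides $Y_\nu\to X$ with

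$$\bar f(Y_\nu)=\Psi(y_\nu)-q(Y_\nu)\le g(\sigma(X_\nu))-q(X_\nu)=f_r(X_\nu)<\bar f(X),$$

which is a contradiction. □

### 3.3. Proof of Theorem 2

By Theorem 1 we may replace $f_r$ by $\bar f$ in the first claim. For $i<j$ the function $\psi_j-\psi_i$ is non-decreasing. Sorting therefore gives $\Psi(w)\le\sum_i\psi_i(w_i)$ for all $w\ge0$ supported on the first $k$ entries.

*Necessity.* Let $X$ locally minimize $\bar f$, and put $x=\sigma(X)$. If $l\ge1$, the sorting inequality shows that the differentiable function $t\mapsto\psi_l(x_l+t)-q(X+tu_lv_l^T)$ has a local minimum at $0$. Its derivative there vanishes. If $x_l\le\sqrt{b_l}$, it is also strictly concave on $[-x_l,0]$, which is impossible. This proves (a).

It follows that $x_i>\sqrt{b_i}$ for all $i\le l$. Hence $\bar f(X)=f(X)$, and $X$ locally minimizes $f$.

If $l<k$ and $u,v$ attain $\omega(X)$, then for small $t>0$

$$\bar f(X+tuv^T)-\bar f(X)=\psi_{l+1}(t)-2\omega(X)t-\big(1-\|\mathcal A(uv^T)\|^2\big)t^2.\tag{13}$$

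When $b_{l+1}>0$ we have $\psi_{l+1}(t)=2(a_{l+1}+\sqrt{b_{l+1}})t$ for small $t$, and (b) follows.

*Sufficiency.* Let $X$ locally minimize $f$ and satisfy (a) and (b). Put $J=\{j : l<j\le k,\ b_j>0\}$. We claim that $\omega(X)<a_j+\sqrt{b_j}$ for $j\in J$. If $b_{l+1}>0$, this follows from (b). If $b_{l+1}=0$, then (13) is also the increment of $f$, so $\omega(X)\le a_{l+1}$ and the claim again follows.

For $X'$ near $X$ of rank at most $k$, let $X''$ be obtained by deleting the SVD terms with indices in $J$. As $X'\to X$ we have $X''\to X$, and all limit points $u,v$ of the deleted singular vectors satisfy $X^Tu=0$ and $Xv=0$. Therefore

$$\bar f(X')-\bar f(X'')\ge2\sum_{j\in J}\big(a_j+\sqrt{b_j}-\omega(X)-o(1)\big)\sigma_j(X')\ge0.$$

By (a) we also have $\bar f(X'')=f(X'')\ge f(X)=\bar f(X)$. So $X$ locally minimizes $\bar f$.

*Global minimizers.* Lemma 2 gives $\inf f_r=\inf\bar f$. Take $X=U\operatorname{diag}(x)V^T$ of rank at most $k$. The function $\sum_i\psi_i(w_i)-q(U\operatorname{diag}(w)V^T)$ is concave in $w_i$ on $[0,\sqrt{b_i}]$. Starting from $w=x$, move each entry lying inside its interval to an endpoint without increasing this function. By sorting, the final value is at least $f(U\operatorname{diag}(w)V^T)$. Thus $\inf\bar f=\inf f$.

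Since $f_r\le f$, with equality at local minimizers of $f_r$, the global minimizers coincide. □

### 3.4. Proof of Theorem 3

Let $\mathbb D$ be the closed unit disk in $\mathbb R^2$. The next lemma is false for an interval, which is why Theorem 3 has no vector analogue.

**Lemma 5.** *Let $\phi:[0,1]\times\mathbb D\to\mathbb R$ be continuous, and concave in its second argument. Let $\zeta:[0,1]\to\mathbb D$ be continuous with $\phi(s,\zeta(s))<c$ for all $s$. Then $\zeta$ can be deformed into the unit circle while preserving this inequality and fixing the points that are already on the circle.*

*Proof.* Choose $\epsilon>0$ with $\phi(s,\zeta(s))+\epsilon<c$ for all $s$. The maximizer $p(s)$ of $\phi(s,\cdot)-\frac\epsilon2|\cdot|^2$ is unique, and hence continuous in $s$. Shrink $p$ slightly towards the origin. Then perturb it so that $p-\zeta$ is a polygonal path missing the origin, which is possible in the plane. If these changes are small enough, then for all $s$

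$$|p(s)|<1,\qquad p(s)\ne\zeta(s),\qquad \phi(s,p(s))>\max_{\mathbb D}\phi(s,\cdot)-\epsilon.$$

Move $\zeta(s)$ straight away from $p(s)$ until it meets the circle. This deformation is continuous and fixes points on the circle.

If $\phi(s,\zeta(s))\le\phi(s,p(s))$, concavity shows that the value never exceeds $\phi(s,\zeta(s))$. Otherwise $\phi(s,\cdot)<\phi(s,\zeta(s))+\epsilon<c$ on the whole disk. □

*Proof of Theorem 3.* By Lemma 2, every path component of $\{f_r<c\}$ meets $\{\bar f<c\}$. It therefore suffices to prove the first claim.

**Step 1: reductions.** We may assume that $m>n$. Otherwise append a zero row, and let $\mathcal A$ ignore this row. Condition (5) is preserved. Deleting the row increases no singular value, and hence neither objective. So it maps a deformation in the larger space to one in the original space.

We may also assume that $f_r=\bar f$ at the endpoints $X_0,X_1$. Indeed, if $\bar f(X)<c$, the set

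$$\{Y : \|Y\|_*=\|X\|_*,\ \bar f(Y)\le\bar f(X)\}$$

is compact and semialgebraic. It thus has finitely many components, each compact and path connected. A minimizer of $\bar f$ on the component of $X$ satisfies the hypothesis of Lemma 4, and it is joined to $X$ within $\{\bar f<c\}$. We attach such paths at both ends, and retrace them after the deformation.

**Step 2: a continuous SVD.** Since $m>n$, the matrices with a zero or repeated singular value form a closed semialgebraic set of codimension at least two. On its complement the ordered SVD is a covering map, whose sheets differ by column signs.

The set $\{f_r<c\}$ is open. After a small homotopy, the path therefore begins with a short segment $X_0+tU_0\operatorname{diag}(n,\dots,1)V_0^T$, where $U_0,V_0$ are singular vector matrices of $X_0$. It ends with a similar segment at $X_1$, and it avoids the exceptional set in between. Lifting gives

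$$X(s)=U(s)\operatorname{diag}(x(s))V(s)^T,\qquad x(s)=\sigma(X(s)),$$

with all factors continuous on $[0,1]$.

**Step 3: target singular values.** Let $y(s)$ minimize $\Psi(y)+\epsilon\|y\|^2$ over $y\in\mathcal K_k$ with $x(s)\prec y$. The feasible set is a non-empty polytope with a fixed constraint matrix and a continuous right hand side. By Hoffman's bound [5] it is continuous in the Hausdorff metric. The minimizer is unique, so $y$ is continuous.

Lemma 1 gives $\Psi(y(s))\le g(x(s))+\epsilon\|x(s)\|_1^2$. For small $\epsilon>0$ we thus have

$$\Psi(y(s))-q(X(s))<c\qquad\text{for all }s.\tag{14}$$

At $s=0,1$ the vector $x(s)$ minimizes both $\Psi$ and the norm over the feasible set, so $y(s)=x(s)$.

The function $y$ is fixed from now on. Call a path $X(s)=U(s)\operatorname{diag}(w(s))V(s)^T$ from $X_0$ to $X_1$ *admissible* if

* its factors are continuous and (14) holds;
* $w(s)\in\Pi(y(s))$ for all $s$, with $w(s)=y(s)$ at $s=0,1$.

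Our path is admissible, with $w=x$. By Lemma 1, the left hand side of (14) bounds $f_r$ from above on any admissible path.

**Step 4: one move.** Take an admissible path and a pair $i<j$, and use the notation of (8). On the chord at $w(s)$ the two entries are $(\mu+t,\mu-t)$ with $|t|\le\rho(s)$. By (9),

$$\rho=\min_{I\ni i,\ I\not\ni j}\Big(y_1+\dots+y_{|I|}-\mu-\sum_{l\in I\setminus\{i\}}w_l\Big).$$

So $\rho$ is continuous, and $|\delta|\le\rho\le\mu$. At $s=0,1$ the vector $w$ is a sorted vertex, so $\delta=\rho$. For $\zeta\in\mathbb D$ define

$$\phi(s,\zeta)=\Psi(y(s))-q\big(X(s)[\rho(s)\zeta]\big).$$

This function is continuous, and it is concave in $\zeta$. It bounds $f_r(X(s)[\rho(s)\zeta])$ from above, because the singular values of this matrix are majorized by $y(s)$.

Since $\rho$ may vanish, we represent the path by

$$\zeta(s)=\Big(\frac{\delta(s)+\eta}{\rho(s)+\eta},\,0\Big),\qquad\eta>0.$$

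This is a continuous path in $\mathbb D$, equal to $(1,0)$ at $s=0,1$, and $|\rho\zeta_1-\delta|\le2\eta$. For small $\eta$, the linear homotopy from $X(s)$ to $X(s)[\rho(s)\zeta(s)]$ preserves (14). It stays on the chords and fixes the endpoints.

Lemma 5 now deforms $\zeta$ into a path $(\cos2\theta(s),\sin2\theta(s))$ with $\theta$ continuous. Rotate columns $i,j$ of both $U(s)$ and $V(s)$ by the angle $\theta(s)$. This exhibits the new path as admissible, with $(w_i,w_j)$ replaced by $(\mu+\rho,\mu-\rho)$. The whole deformation stays in $\{f_r<c\}$ and fixes $X_0$ and $X_1$.

**Step 5: finitely many moves suffice.** Fix $s$. If the pair is free at $w(s)$, the move lowers the dimension of the smallest face containing $w(s)$. If not, then $|\delta|=\rho$. In that case the move only puts the two entries in non-increasing order, and the dimension is unchanged.

Let a *round* consist of the fixed list of comparisons made by bubble sort, followed by all pairs $i<j$. Suppose that the dimension at $s$ does not drop during a round. Then the first part sorts $w(s)$. The second part leaves it unchanged and shows that no pair is free, so $w(s)$ is a vertex.

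After $n-1$ rounds, $w(s)$ is therefore a vertex for every $s$. Then $\sigma(X(s))=y(s)$, and (14) reads $\bar f(X(s))<c$. □

### 3.5. Proof of Corollary 1

When $b\equiv0$ we have $\bar f=f$, so the first claim follows from Theorems 1 and 3.

Let $\mathcal R$ be exact for denoising, and let $X=U\operatorname{diag}(x)V^T$ be an SVD. Taking $M=U\operatorname{diag}(z)V^T$ with $z\in\mathcal K$ gives $\mathcal R(X)\ge\Lambda(z)-\|x-z\|^2$. By (10), $\mathcal R\ge r_h\circ\sigma$. The new objective thus lies between $f_r$ and $f$, which agree at their common local minimizers and have the same barriers. This proves the second claim.

Theorem 1 of [14] states that $r_h(\sigma(X))=\min_{BC^T=X}r_h(\gamma(B,C))$. Hence the bilinear objective is at least $f_r(BC^T)$, with equality at $(U\sqrt\Sigma,V\sqrt\Sigma)$. The third claim follows by continuity of $(B,C)\mapsto BC^T$.

Finally, let $j$ be the first index with $b_j>0$. Take the data term $\frac12\|X-TI_{m\times n}\|_F^2$ with $T$ large. The diagonal matrix with entries $T-2a_1,\dots,T-2a_{j-1},0,\dots,0$ minimizes $f$ among matrices of rank less than $j$. It is a local minimizer of $f$, since raising the rank costs at least $b_j$. It has $\omega=T/2$, so it fails test (b). □

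## 4. Examples

### 4.1. The Vector Problem

Let $k=n$, $a_i=i$ and $b\equiv0$. Consider $h(x)+\lambda\|x-z\|^2$ on $\mathbb R^n$, with $z_i=3n-i/n$ and $n/(n+1)<\lambda<1$.

For each permutation $\pi$, the point $x_i=z_i-\pi(i)/\lambda$ has distinct positive entries, and $x_i$ is the $\pi(i)$:th largest. Near this point $h(x)=2\sum_i\pi(i)x_i$, so it is a strict local minimizer.

A local minimizer of the relaxed problem must satisfy $r_h(x)=h(x)$ [1]. By Lemma 1 this requires $x_i+\pi(i)\ge x_j+\pi(j)$ whenever $\pi(j)=\pi(i)+1$, since otherwise a small transfer from $x_j$ to $x_i$ lowers $\Psi$. As $1/\lambda-1<1/n$, this forces $i<j$. Hence only the identity permutation can survive, and the relaxation removes at least $n!-1$ local minimizers.

### 4.2. Sharpness

For $p,\xi\in\mathbb R^2$ write

$$X=\frac1{\sqrt2}\begin{pmatrix}p_1+\xi_1&\xi_2+p_2\\ \xi_2-p_2&p_1-\xi_1\end{pmatrix}.$$

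These coordinates are orthonormal, and the singular values are $\big||p|\pm|\xi|\big|/\sqrt2$. Take $k=2$, $a=(0,\sqrt2)$ and $b\equiv0$. For $|p|\ge\max\{1,|\xi|\}$, Lemma 1 gives

$$h=2|p|-2|\xi|,\qquad r_h=\begin{cases}2|p|-1-|\xi|^2,&|\xi|\le1,\\ h,&|\xi|\ge1.\end{cases}$$

We use the data term

$$\tfrac12|p-(12,0)|^2+\tfrac12(\xi_1-\tau)^2+\lambda\xi_2^2,\qquad\lambda\ge\tfrac12,\quad 0\le\tau<2,$$

for which $\|\mathcal A\|_{(2)}^2=\lambda$. The terms in $p$ have their minimum, $22$, at $p=(10,0)$.

With this $p$, let $X_\pm$ be given by $\xi=(\tau\pm2,0)$. Both points are stationary for $f$, with $f(X_\pm)=20\mp2\tau$. The Hessian in $\xi$ at $X_-$ is $\operatorname{diag}(1,\,2\lambda-2/(2-\tau))$. So $X_-$ is a strict, non-global local minimizer whenever $\tau>0$ and $\lambda(2-\tau)>1$.

**Spurious minima occur under (5).** Take $\lambda=3/4$ and $\tau=1/2$. By Corollary 1, the relaxation keeps both $X_-$ and its barrier.

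**Condition (5) cannot be weakened.** Take any $\lambda\in(1,3/2)$, and choose $\tau$ with $1/\lambda<2-\tau<1$. On the segment $\xi=(t,0)$ from $X_-$ to $X_+$, the derivative of $f_r$ is $-t-\tau$ for $t\le1$ and $t-\tau-2$ for $t\ge1$. So $f_r$ decreases strictly, and both the local minimum and its barrier disappear.

Here $\|\mathcal A\|_{(2)}$ can be arbitrarily close to 1. Moreover, matrices $E$ of rank one have $|p|=|\xi|$, so $\|\mathcal AE\|^2\le(\frac14+\frac\lambda2)\|E\|_F^2<\|E\|_F^2$. Thus the constant in (5) cannot be raised, and rank two cannot be replaced by rank one.

**Theorem 3 does not extend to homotopies between paths.** Take $\lambda=1/2$, $\tau=0$ and $21<c<22$. On the circle $p=(10,0)$, $|\xi|=2$ we have $f=20$, and on the disk that it bounds we have $f_r\le21$. However, $f\ge22$ on the whole plane $\xi=0$. The circle is therefore contractible in $\{f_r<c\}$ but not in $\{f<c\}$.

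## 5. Conclusions

When the measurement operator is contractive on matrices of rank at most two, the quadratic envelope has the same local minima and barriers as the termwise relaxation (4). The coupling between singular values can fill in loops of a sublevel set, but it never joins two components. For weighted nuclear norms and hard rank constraints, the local minima and barriers are those of the original problem.

The smoothness that [14] exploits is unaffected by these results. For these penalties, however, the envelope can only remove a local minimum if the problem is scaled so that $\|\mathcal A\|_{(2)}\ge1$.

## References

[1] M. Carlsson. On convex envelopes and regularization of non-convex functionals without moving global minima. *Journal of Optimization Theory and Applications*, 2019.

[2] M. Carlsson, D. Gerosa, and C. Olsson. An unbiased approach to compressed sensing. *Inverse Problems*, 2020.

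[3] M. Carlsson, D. Gerosa, and C. Olsson. An unbiased approach to low rank recovery. arXiv:1909.13363.

[4] W. Ha, H. Liu, and R. F. Barber. An equivalence between critical points for rank constraints versus low-rank factorizations. *SIAM Journal on Optimization*, 2020.

[5] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 1952.

[6] J. P. Iglesias, C. Olsson, and M. Valtonen Örnhag. Accurate optimization of weighted nuclear norm for non-rigid structure from motion. In *ECCV*, 2020.

[7] J. Kim, M. Tawarmalani, and J.-P. P. Richard. Convexification of permutation-invariant sets and an application to sparse principal component analysis. *Mathematics of Operations Research*, 2022.

[8] R. V. Kohn and G. Strang. Optimal design and relaxation of variational problems, I–III. *Communications on Pure and Applied Mathematics*, 1986.

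[9] A. W. Marshall, I. Olkin, and B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications*. Springer, 2nd edition, 2011.

[10] A. D. McRae and R. Y. Zhang. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381.

[11] C. Olsson, M. Carlsson, and E. Bylow. A non-convex relaxation for fixed-rank approximation. In *ICCV Workshops*, 2017.

[12] W. Ouyang, T. K. Pong, and M.-C. Yue. Burer-Monteiro factorizability of nuclear norm regularized optimization. arXiv:2505.00349.

[13] E. Soubies, L. Blanc-Féraud, and G. Aubert. A continuous exact $\ell_0$ penalty (CEL0) for least squares regularized problem. *SIAM Journal on Imaging Sciences*, 2015.

[14] M. Valtonen Örnhag, J. P. Iglesias, and C. Olsson. Bilinear parameterization for non-separable singular value penalties. In *CVPR*, 2021.

[15] M. Valtonen Örnhag and C. Olsson. A unified optimization framework for low-rank inducing penalties. In *CVPR*, 2020.
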